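# SPARSE+LOW-RANK FEDERATED AVERAGING CAN DIVERGE WITHOUT TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SpaRFL projects a dense server model onto a sparse+low-rank format for each client, averages the returned models, and projects again. Its one-shot projection is not idempotent, so the model moves even when no client trains. We determine how fast it can move. If all clients share the first stage of the projection, the drift after $T$ idle rounds is $O(\sqrt T)$, and this order is sharp. If a small fraction of clients has a rank smaller by one, the weights can grow exponentially. This happens on an open set of initializations, for every loss and dataset, under Adam with any sufficiently small learning rate. With a single budget, we show that the first stage absorbs the second. For well-separated, generically placed components, idle re-projection multiplies the squared error by the compression ratio of the first stage, relative to having no second stage at all. Near a generic rank-$r$ matrix, a $k$-sparse component can survive if and only if $k\ge(r+1)^2$.

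## 1 INTRODUCTION

When no federated client can train the full model, each must work on a compressed view of it. SpaRFL (Anonymous, 2027) builds this view in two stages. In pretraining, it takes a truncated SVD and then keeps the largest entries of the residual. In fine-tuning, it reverses the order. By default, the server averages the returned models as dense matrices and compresses the average in the next round.

The compression is therefore applied to its own output, up to hundreds of times. A nearest-point projection would leave that output unchanged. The two-stage map generally does not, because the truncated SVD of $L+S$ need not be $L$. The convergence theorem for SpaRFL leaves this effect uncontrolled: it assumes bounded iterates, and the projection errors appear in its final bound.

This leaves a basic question open: *What does repeated projection and averaging do to a model when the clients change it little or not at all?*

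Each client's projection decreases an energy, namely the distance to the matrices that its first stage can represent. Clients of different ranks decrease different energies. We show that each can then enlarge the entries that the other preserves, and that this feedback can be stable under perturbations.

**Contributions.** (1) For clients with a common first stage, we bound the accumulated projection error with no assumptions on the model or loss, and obtain a sharp $\sqrt T$ drift bound. (2) Our main result is that ranks 2 and 3, with equal sparse budgets, produce exponential divergence on an open cone under arbitrary small updates. (3) For a single budget, we derive the trajectory by which the first stage absorbs the second. We also find how much progress per round is needed before the second stage helps. (4) We find the exact sparse budget at which a sparse component can survive near a generic low-rank matrix.

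## 2 RELATED WORK

**Compressed Optimization.** Khaled & Richtárik (2019) analyze gradient descent with compressed iterates for unbiased compressors. The closest divergence result is due to Beznosikov et al. (2020), who show that top-1 compression of *gradients* diverges exponentially on three cyclically shifted quadratics. We also use cyclic symmetry to find an expanding ray. Their growth is driven by the losses and vanishes with the learning rate, whereas ours persists at learning rate zero. Wu et al. (2026) show that heterogeneous ranks in federated LoRA make higher-rank directions decay. We find that a residual stage can instead produce growth.

**Sparsity and Low-Rank Decompositions.** Alternating methods such as GoDec (Zhou & Tao, 2011) repeat the same two stages against a fixed target. Here the output replaces the target. Tanner et al. (2019) show that the two components can diverge while their sum stays bounded; in our examples the sum diverges. With its support frozen, the low-rank-first map is a rank-constrained Hard-Impute step (Mazumder et al., 2010), whose local convergence was analyzed by Vu et al. (2022). Our energy inequality extends the familiar monotonicity of that method.

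**Repeated Compression.** O'Reilly et al. (2024) measure the degradation of neural audio codecs, including residual quantizers, under re-encoding. Their study is empirical and treats one codec at a time.

In summary, we know of no earlier analysis of this iteration. Theorem B.10 of SpaRFL is the existing guarantee. We control its projection terms when the first stage is shared, and show that its boundedness assumption can fail for every loss otherwise.

## 3 RE-PROJECTION

### 3.1 PROBLEM FORMULATION

We consider one layer $W\in\mathbb R^{m\times n}$ with Frobenius norm $\|\cdot\|$. Let $[W]_r$ be its rank-$r$ truncated SVD, and put $R_r(W)=W-[W]_r$. Let $H_k$ keep the $k$ entries of largest magnitude. The two projections are

$$p^{\rm LS}_{r,k}(W)=[W]_r+H_k(W-[W]_r),\qquad p^{\rm SL}_{r,k}(W)=H_kW+[W-H_kW]_r .$$

Both have the form $p(W)=\pi_1W+\pi_2(W-\pi_1W)$. Each *stage* $\pi_j$ is a nearest-point map onto a closed cone $\mathcal C_j$, so

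$$\|X\|^2=\|\pi_jX\|^2+\|X-\pi_jX\|^2. \tag{1}$$

Activation-aware projection with a fixed invertible diagonal scaling $D$ reduces to this case through $W\mapsto WD$.

### 3.2 THE ITERATION

Let client $i$ have projection $p_i$ and weight $q_i\ge0$, with $\sum_iq_i=1$. Reconstructed-model aggregation (SpaRFL, Equations 19–20) is

$$W_{t+1}=F(W_t)+u_t,\qquad F=\sum_iq_ip_i, \tag{2}$$

where $u_t$ is the averaged local update. A round is *idle* if $u_t=0$. We write

$$\delta_t^2=\sum_iq_i\|p_i(W_t)-W_t\|^2,\qquad U_T=\sum_{t<T}\|u_t\|.$$

If every client uses only one stage, (1) gives $\|W_T\|\le\|W_0\|+U_T$ for any mixture of budgets. Idle growth therefore requires the second stage.

## 4 RESULTS

Proofs appear in Appendices A–D.

**Homogeneous Clients.** Our first bound needs homogeneity only in the first stage.

**Theorem 1 (Common first stage).** *Suppose all clients use the same map $\pi_1$, with arbitrary second-stage budgets. Put $e_t=\|W_t-\pi_1W_t\|$. Then*

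$$e_T^2+\sum_{t<T}\delta_t^2\le(e_0+U_T)^2,\qquad \|W_T-W_0\|\le U_T+\sqrt T\,(e_0+U_T).$$

*For every $T\ge3$, some idle single-client instance has $\|W_T-W_0\|\ge0.63\sqrt T\,e_0>0$.*

**Heterogeneous Clients.** A difference of one in rank can replace this bound by exponential growth.

**Theorem 2 (Robust exponential divergence).** *Let $m,n\ge5$, let $q>0$ be sufficiently small, and set*

$$F=q\,p^{\rm LS}_{2,15}+(1-q)\,p^{\rm LS}_{3,15}.$$

*There are a nonempty open cone $\mathcal K\subset\mathbb R^{m\times n}\setminus\{0\}$ and $\varepsilon>0$ with the following property. If $W_0\in\mathcal K$ and $\|u_t\|\le\varepsilon\|W_t\|$ for $t<T$, then $W_T\in\mathcal K$ and*

$$\|W_T\|\ge\tfrac12(1+q/3)^T\|W_0\|.$$

*All truncations are unique on $\mathcal K$.*

The updates may be adversarial. The two budgets also arise from SpaRFL's allocation rule (its Equation 5) at 14 bytes per parameter. A layer budget of $42(m+n)+217$ bytes, of which $42(m+n)$ go to the factors, gives $(r,k)=(3,15)$. One byte less, at the same split fraction, gives $(2,15)$.

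**Corollary 3 (Every loss).** *In Theorem 2, let clients start from balanced SVD factors and take a fixed number of Adam steps per round, with reset moments, $\beta_2\in(0,1)$ and no weight decay. For every $W_0\in\mathcal K$ there is $\eta_0>0$ such that the weights diverge exponentially for all learning rates $\eta\in[0,\eta_0]$, all losses and all data. If either tier trains alone, then $\|W_T\|=O(T^3)$.*

The fine-tuning order also has expanding orbits. There, the first-stage budget is $k$.

**Proposition 4 (Sparse-first divergence).** *Let $q=1-2/\sqrt5$ and $F=q\,p^{\rm SL}_{3,5}+(1-q)\,p^{\rm SL}_{3,15}$. Some nonzero $5\times5$ matrix satisfies $F(W)=(1+q/5)W$.*

**Sparse vs Low-Rank.** We return to one budget, in either order, and start at a target that the format represents exactly. Let $W^\star=A+B$, where $A\in\mathcal C_1$ uses the full first-stage budget and $0\ne B\in\mathcal C_2$. An idealized client removes a fraction $\kappa\in[0,1)$ of its error in each round:

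$$W_0=W^\star,\qquad W_{t+1}=(1-\kappa)\,p(W_t)+\kappa W^\star. \tag{3}$$

Let $P$ be the orthogonal projector onto the tangent space of $\mathcal C_1$ at $A$. For $\tau\in(0,1)$, put $G=PB-\tau B$. The intended value of $\tau$ is the first stage's share of the dense degrees of freedom.

Two quantities describe the target. Define $|X|_A=\|X\|_{\rm op}/\sigma_r(A)$ in the low-rank-first order, and $|X|_A=\max|X_{ij}|/\min_{A_{ij}\ne0}|A_{ij}|$ in the sparse-first order. Set

$$\epsilon=|B|_A,\qquad \xi=\sup\{\langle G,Y\rangle:Y\in\mathcal C_2+\mathcal C_2,\ \|Y\|\le1\}/\|B\|.$$

Thus $\epsilon$ is small when the first stage dominates. Proposition C.2 shows that $\xi$ is small when $A$ is randomly placed and $B$ is spread out and uses a small budget.

**Theorem 5 (Absorption law).** *Define $a_0=0$ and $a_{t+1}=(1-\kappa)(1+(1-\tau)a_t)$. If $\epsilon\le\tau/6$, then*

$$\|W_t-W^\star-a_tG\|\le C_\tau^{\,t}(\xi+\sqrt\epsilon)\|B\|,$$

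*where $C_\tau$ depends only on $\tau$. Let $W'_t$ follow (3) with $\pi_1$ in place of $p$. Then, uniformly in the dimensions,*

$$\lim_{t\to\infty}\ \lim_{\xi,\epsilon\to0}\ \frac{\|W_t-W^\star\|^2}{\|W'_t-W^\star\|^2}=\frac{\tau}{(\tau+\kappa-\tau\kappa)^2}.$$

In this limit, idle rounds take $A+B$ to $A+PB/\tau$. The squared error is then $1/\tau$ times that of a client with no second stage. The extra memory helps exactly when

$$\kappa>\frac{\sqrt\tau}{1+\sqrt\tau}.$$

At $\tau=0.3$, each round must remove more than 35% of the error. This is consistent with SpaRFL's Tables 2(a) and 7, where some mixed allocations lose to pure ones, although the theorem does not establish the cause of those results.

**Survival of the Sparse Component.** The next result holds for all time and needs no randomness.

**Theorem 6 (Survival threshold).** *Let $F=p^{\rm LS}_{r,k}$ with $1\le r<\min(m,n)$, and let $L$ have rank $r$.*

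*(i) Suppose $k<(r+1)^2$ and all $r\times r$ minors of $L$ are nonzero. There are $\vartheta<1$ and a neighborhood of $L$ on which $\|H_kR_r(W)\|\le\vartheta\|R_r(W)\|$. Every idle orbit starting sufficiently near $L$ converges geometrically to a rank-$r$ matrix.*

*(ii) If $k\ge(r+1)^2$, then $L$ is a limit of fixed points of rank $r+1$.*

For a $192\times192$ layer, SpaRFL's vision setting of a 70% reduction and a 95/5 split gives $r=27$ and $k=552<784$. This is below the threshold.

**Limitations and Future Work.** Theorem 2 gives an open set, but we do not quantify its width or show that standard initializations enter it. For the sparse-first order and for larger budgets (Appendix B.4), we prove expanding rays but not their stability. Theorem 5 is asymptotic and uses an idealized client. We hold the activation scaling fixed. All results concern model aggregation; delta aggregation has no idle drift.

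## 5 CONCLUSION

One-shot sparse+low-rank projection has dynamics of its own. A shared first stage limits idle drift to order $\sqrt T$, although that stage can absorb the second. With different first stages, two tiers that each grow at most polynomially can diverge exponentially together. Reducing the learning rate does not prevent this, because the growth comes from the projections.

## SUPPLEMENTARY MATERIAL

## A ANALYSIS WITH A COMMON FIRST STAGE

*Proof of Theorem 1.* Let $B_{t,i}$ be the second-stage output of client $i$. By (1), $\sum_iq_i\|B_{t,i}\|^2=e_t^2-\delta_t^2$. Since $W_{t+1}=\pi_1W_t+\sum_iq_iB_{t,i}+u_t$ and $\pi_1W_t\in\mathcal C_1$, Jensen's inequality gives

$$e_{t+1}\le\sqrt{e_t^2-\delta_t^2}+\|u_t\|.$$

By the triangle inequality in $\mathbb R^2$, the quantity $(e_t^2+\sum_{s<t}\delta_s^2)^{1/2}$ increases by at most $\|u_t\|$ in round $t$. This is the first bound. The second follows from $\|F(W_t)-W_t\|\le\delta_t$ and Cauchy–Schwarz.

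For sharpness, take $m=n=T$ and $F=p^{\rm LS}_{1,n}$, and let $J$ be the all-ones matrix. For $a,b>0$, the residual of $aJ/n+bI$ is $b(I-J/n)$. Its $n$ largest entries are on the diagonal, so $F$ maps $(a,b)$ to $(a+b,(1-1/n)b)$. Starting from $a=b=1$,

$$W_T-W_0=\big(1-(1-1/n)^n\big)(J-I).$$

Finally, $e_0=\sqrt{n-1}$ and $\|J-I\|=\sqrt n\,e_0$. □

## B DIVERGENCE ANALYSIS

We construct an expanding ray for $m=n=5$, show that it attracts nearby directions, and then pass to general dimensions.

Indices lie in $\mathbb Z_5$. Put $\omega=\exp(2\pi i/5)$, $\phi=(1+\sqrt5)/2$ and $\theta=\phi-1=1/\phi$. The function $\chi(g)=\omega^g+\omega^{-g}$ takes the values $2,\theta,-\phi$ at $g=0,\pm1,\pm2$.

*Diagonal $g$* consists of the positions $(j,l)$ with $j-l=g$. A matrix is *banded* if it is supported on diagonals $-1,0,1$, always listed in that order. A circulant $W_{jl}=w(j-l)$ has eigenvectors $f_a=5^{-1/2}(\omega^{aj})_j$ and eigenvalues $\lambda_a=\sum_gw(g)\omega^{-ag}$. We call $a$ the frequency.

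### B.1 An expanding ray

Let $W^\circ$ be the banded circulant $(1,-\theta,1)$. Its eigenvalues are

$$\lambda_{\pm2}=-\sqrt5,\qquad\lambda_0=\sqrt5\,\theta,\qquad\lambda_{\pm1}=0.$$

Thus $\sigma_2>\sigma_3>\sigma_4$, and $R_2,R_3$ are analytic near $W^\circ$. On nearby real circulants they are linear: $R_2$ keeps frequencies $0,\pm1$, and $R_3$ keeps frequencies $\pm1$.

Let $D_2$ be the coordinate projection onto diagonals $\{0,1\}$, and $D_3$ the one onto $\{-1,1\}$. Define

$$\tilde F(W)=W-qD_2R_2(W)-(1-q)D_3R_3(W). \tag{4}$$

**Lemma B.1 (Ray).** *For small $q>0$ there is a real banded circulant $V=W^\circ+O(q)$ such that $F=\tilde F$ near $V$ and*

$$F(V)=\Lambda V,\qquad\Lambda=1+q/\sqrt5+O(q^2).$$

*Moreover, $R_3(V)=(q/\sqrt5)Z+O(q^2)$, where $Z$ is the circulant with entries*

$$\big(z(-2),z(-1),z(0),z(1),z(2)\big)=(\phi+2,\ -1,\ -2\phi-1,\ -\phi,\ 2\phi). \tag{5}$$

*Proof.* On banded circulants near $W^\circ$, the map $\tilde F$ is the matrix

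$$I-\frac{1-q}5\begin{pmatrix}2&\theta&-\phi\\0&0&0\\-\phi&\theta&2\end{pmatrix}-\frac q5\begin{pmatrix}0&0&0\\\phi&3&\phi\\-\theta&\phi&3\end{pmatrix}. \tag{6}$$

At $q=0$, its eigenvalues are $1$ and $1-(2\pm\phi)/5\in(0,1)$. The simple eigenvalue $1$ has right eigenvector $(1,-\theta,1)$ and left eigenvector $(0,1,0)$. It therefore continues to a real analytic eigenpair $(\Lambda,V)$, with

$$\Lambda'(0)=\frac{2\phi-3\theta}{5\theta}=\frac1{\sqrt5}.$$

Since $R_3(W^\circ)=0$, the expansion of $R_3(V)$ holds for some circulant $Z$ with frequencies $\pm1$. Also $R_2(W^\circ)=(\theta/\sqrt5)J$. The terms of order $q$ in $\tilde F(V)=\Lambda V$ give

$$W^\circ=-\theta D_2J-D_3Z.$$

Hence $z(-1)=-1$ and $z(1)=-\phi$. The remaining values follow from $z(g-1)+z(g+1)=\theta z(g)$.

It remains to check which ten residual entries each client discards. By (5), the ten smallest magnitudes in $R_3(V)$ lie on diagonals $\pm1$. The matrix $R_2(V)$ equals $R_3(V)$ plus a constant matrix with entries near $\theta/\sqrt5>0$. Its ten smallest magnitudes lie where $z$ is smallest, on diagonals $0$ and $1$. Both comparisons are strict, so $F=\tilde F$ in a full neighborhood of $V$. □

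### B.2 The derivative of truncation

The next formula is standard (see Noferini, 2017). We include a proof in the form we need.

**Lemma B.2.** *Let $W=\sum_a\lambda_af_af_a^*$ be real and normal, with $\sigma_r>\sigma_{r+1}$. Call the $r$ indices with largest $|\lambda_a|$ the head, and the rest the tail. Write $X_{ab}=f_a^*Xf_b$. Then $(R_r'(W)X)_{ab}$ equals $X_{ab}$ if both indices are in the tail, and $0$ if both are in the head. If $\{a,b\}=\{h,t\}$ with $h$ in the head and $t$ in the tail, it equals*

$$\frac{|\lambda_t|^2X_{ab}+\lambda_a\lambda_b(X^\top)_{ab}}{|\lambda_t|^2-|\lambda_h|^2}.$$

*Proof.* We have $R_r(W)=\Pi W$, where $\Pi$ is the tail spectral projector of $WW^\top$. The derivative of $WW^\top$ has entries $\bar\lambda_bX_{ab}+\lambda_a(X^\top)_{ab}$. On mixed pairs, $\Pi'_{ab}$ is this entry divided by $|\lambda_t|^2-|\lambda_h|^2$. On other pairs it vanishes. Substitute into $R_r'(W)X=\Pi'W+\Pi X$. □

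### B.3 Attraction in all directions

**Lemma B.3 (Spectral dominance).** *For small $q>0$, $\Lambda$ is an algebraically simple eigenvalue of $F'(V)$, and every other eigenvalue has modulus less than $\Lambda$.*

*Proof.* By (4), $I-F'(V)$ takes values in the banded matrices. The induced map of $F'(V)$ on the quotient is the identity, so it suffices to treat banded perturbations. After complexification, these split into five spaces

$$X_{jl}=\omega^{\nu(j+l)}x(j-l),\qquad\nu\in\mathbb Z_5,\quad x=(x_{-1},x_0,x_1).$$

Such a matrix equals $\sum_\mu\hat x(\mu)f_{\mu+\nu}f_{\mu-\nu}^*$, where $\hat x(\mu)=\sum_gx(g)\omega^{-\mu g}$. Transposition replaces $\hat x(\mu)$ by $\hat x(-\mu)$. By Lemma B.2, $R_r'(V)$ preserves $\nu$ and sends $\hat x(\mu)$ to $\alpha_\mu\hat x(\mu)+\beta_\mu\hat x(-\mu)$. Its matrix in the coordinates $x(g)$ is

$$\frac15\sum_\mu\Big(\alpha_\mu\omega^{\mu(g-g')}+\beta_\mu\omega^{\mu(g+g')}\Big),\qquad\alpha_{-\mu}=\alpha_\mu,\quad\beta_{-\mu}=\bar\beta_\mu. \tag{7}$$

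The masks $D_2,D_3$ also preserve $\nu$, so $F'(V)$ splits into five $3\times3$ blocks.

The block $\nu=0$ is (6). It has the eigenvalue $\Lambda$ and two eigenvalues in $(0,1)$. The blocks $\nu$ and $-\nu$ are complex conjugates, so only $\nu=1,2$ remain.

Write $5z(g)=2\operatorname{Re}(\zeta\omega^g)$. Then $V$ has $\lambda_1=q\zeta/\sqrt5+O(q^2)$, and Lemma B.2 gives the following pairs $(\alpha_\mu,\beta_\mu)$.

| $\nu$ | $\mu$ | $(\mu+\nu,\mu-\nu)$ | $R_2'$, up to $O(q)$ | $R_3'$, up to $O(q^2)$ |
|---|---|---|---|---|
| 1 | 0 | $(1,-1)$ | $(1,0)$ | $(1,0)$ |
| 1 | 1 | $(2,0)$ | $(-\theta,1)$ | $(0,0)$ |
| 1 | 2 | $(-2,1)$ | $(0,0)$ | $(0,\ q\zeta/5)$ |
| 2 | 0 | $(2,-2)$ | $(0,0)$ | $(0,0)$ |
| 2 | 1 | $(-2,-1)$ | $(0,0)$ | $(0,\ q\bar\zeta/5)$ |
| 2 | 2 | $(-1,0)$ | $(1,0)$ | $(0,\ -\phi q\bar\zeta/5)$ |

By (4) and (7), block $\nu$ equals

$$I-(1-q)N_\nu-\tfrac q5M_\nu+O(q^2),$$

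where $N_1=\frac15(1,0,1)^\top(1,1,1)$ and $N_2=0$. With $d=g-g'$ and $s=g+g'$,

$$M_1(g,g')=\mathbf 1_{g\in\{0,1\}}\big(1-\theta\chi(d)+\chi(s)\big)+\mathbf 1_{g=\pm1}\,z(2s),$$

$$M_2(g,g')=\mathbf 1_{g\in\{0,1\}}\,\chi(2d)+\mathbf 1_{g=\pm1}\big(z(-s)-\phi z(-2s)\big).$$

Using (5) and $\phi^2=\phi+1$, these are

$$M_1=\begin{pmatrix}-\phi&\phi+2&-2\phi-1\\2\phi-2&5-2\phi&2\phi-2\\3-2\phi&4\phi-2&2-3\phi\end{pmatrix},\qquad M_2=\begin{pmatrix}3\phi&-3\phi-2&\phi+1\\-\phi&2&-\phi\\2\phi&-4\phi-2&2\phi+5\end{pmatrix}.$$

The nonzero eigenvalue $2/5$ of $N_1$ yields an eigenvalue near $3/5$. Zero is a semisimple eigenvalue of both $N_\nu$. By first-order perturbation theory (Kato, 1966, Chapter II), the remaining eigenvalues are $1-qy/5+o(q)$. Here $y$ ranges over the eigenvalues of $M_\nu$ compressed to $\ker N_\nu$ along $\operatorname{range}N_\nu$. Since $\Lambda=1+q\sqrt5/5+O(q^2)$, it suffices to prove

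$$\operatorname{Re}y>-\sqrt5. \tag{8}$$

*The block $\nu=1$.* The kernel is $x_{-1}+x_0+x_1=0$. The functionals $x_0$ and $x_1-x_{-1}$ are coordinates on it and vanish on the range. In these coordinates, the compression is

$$\begin{pmatrix}7-4\phi&0\\4\phi-7&0\end{pmatrix}.$$

Its eigenvalues are $0$ and $7-4\phi>0$, so (8) holds.

*The block $\nu=2$.* Since $\sqrt5=2\phi-1$,

$$M_2+\sqrt5I=\begin{pmatrix}5\phi-1&-3\phi-2&\phi+1\\-\phi&2\phi+1&-\phi\\2\phi&-4\phi-2&4\phi+4\end{pmatrix}.$$

Its trace is $c_1=11\phi+4$. Its principal $2\times2$ minors are $8\phi+6$, $32\phi+14$ and $14\phi+8$, with sum $c_2=54\phi+28$. Adding twice the second row to the third shows that its determinant is $c_3=(2\phi+4)(8\phi+6)=60\phi+40$.

All three numbers are positive, and $c_1c_2>c_3$. By the Routh–Hurwitz criterion, every eigenvalue of $M_2+\sqrt5I$ has positive real part. This proves (8). □

### B.4 Proofs of the divergence results

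*Proof of Theorem 2.* First pad $V$ with zeros to size $m\times n$. The singular-value gaps persist. Near the padded matrix, both clients keep the same 15 entries as before and discard all new residual entries.

Apply Lemma B.2, padding further to a square if necessary. The new indices lie in the tail and have eigenvalue zero. On pairs involving a new index, each $R_r'$ is therefore diagonal with entries $0$ or $1$. The new eigenvalues of $F'(V)$ lie in $\{0,1-q,1\}$, so Lemma B.3 holds in $\mathbb R^{m\times n}$.

Write $\mathbb R^{m\times n}=\mathbb RV\oplus\mathcal Y$, with $\mathcal Y$ invariant under $F'(V)$. Choose $\beta>0$ and a norm $|\cdot|$ on $\mathcal Y$ such that

$$|F'(V)Y|\le(\Lambda-3\beta)|Y|,\qquad\Lambda-\beta\ge1+q/3.$$

Extend the norm by $|sV+Y|=\max(|s|,|Y|)$. For $\rho\in(0,1)$, set

$$\mathcal K=\{s(V+Y):s>0,\ Y\in\mathcal Y,\ |Y|<\rho\}.$$

Choose $\rho$ small, and then $\varepsilon$ small. By differentiability, $|Y|<\rho$ and $\|u\|\le\varepsilon\|V+Y\|$ imply

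$$F(V+Y)+u=\Lambda V+F'(V)Y+E,\qquad|E|\le\beta\rho.$$

The coefficient of $V$ on the right is at least $\Lambda-\beta$. The $\mathcal Y$-component has norm at most $(\Lambda-2\beta)\rho$. Since $F$ is positively homogeneous, each round preserves $\mathcal K$ and multiplies $s$ by at least $1+q/3$. For small $\rho$, the values $\|V+Y\|$ differ by a factor of at most two, which gives the stated bound. □

*Proof of Corollary 3.* In each coordinate, Adam's corrected moments are $\hat m=\sum_ja_jg_j$ and $\hat v=\sum_jb_jg_j^2$, with $b_j>0$. Cauchy–Schwarz gives $|\hat m|\le(\sum_ja_j^2/b_j)^{1/2}\sqrt{\hat v}$. Each parameter therefore moves by at most $C\eta$ per round, whatever the gradients.

Balanced factors have operator norm at most $\|W_t\|^{1/2}$. Expanding their product gives, for $\eta\le1$,

$$\|u_t\|\le C'\eta\,(1+\|W_t\|^{1/2}).$$

For small $\eta$, this is at most $\varepsilon\|W_t\|$ whenever $\|W_t\|\ge\|W_0\|/2$. Theorem 2 then applies inductively.

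For a single tier, let $S_T=\max_{t\le T}\|W_t\|$. Theorem 1 gives $S_T\le C''T^{3/2}(1+S_T^{1/2})$, so $S_T=O(T^3)$. □

*Proof of Proposition 4.* Let $\Pi_a$ project onto frequencies $\pm a$, and take $W=2\Pi_1+\Pi_2$. Its entries on diagonals $0,\pm1,\pm2$ are $6/5$, $-\theta^2/5$ and $-\phi^2/5$.

For $k=5$, the residual $W-\frac65I$ has eigenvalues $-\frac65,\frac45,-\frac15$ at frequencies $0,\pm1,\pm2$. Rank-3 truncation discards $-\frac15\Pi_2$.

For $k=15$, the residual is supported on diagonals $\pm1$ and has eigenvalues $-\frac{\theta^2}5(2,\theta,-\phi)$. Truncation discards $-\frac{\theta^3}5\Pi_1$.

Hence $F(W)=W+\frac q5\Pi_2+\frac{(1-q)\theta^3}5\Pi_1$. Since $\theta^3=\sqrt5-2$, we have $(1-q)\theta^3=2q$. □

**Larger budgets.** Let $Q\ne0$ have entries in $\{0,\pm1\}$, rank $a$, exactly $b$ nonzero entries, and equal nonzero singular values. Identity and Hadamard matrices are examples. Both stages act on $V\otimes Q$ through the first factor. It therefore spans a ray with the same expansion $\Lambda$ for the budgets $(2a,15b)$ and $(3a,15b)$.

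## C ANALYSIS OF ABSORPTION

**Lemma C.1 (The two stages).** *If $|X|_A\le h$ with $0<h\le1/2$, then for every $\Delta$,*

$$\|\pi_1(A+X+\Delta)-A-PX\|\le C\big(\|\Delta\|+\sqrt h\,\|X\|\big), \tag{9}$$

*where $C$ is absolute. For $Y\in\mathcal C_2$ and $|b|\le1$,*

$$\|\pi_2(Y+bG+\Delta)-Y\|\le2\big(\xi\|B\|+\|\Delta\|\big). \tag{10}$$

*Proof.* Put $N=X-PX$, so $|N|_A\le h$. The matrix $A$ is a nearest point of $\mathcal C_1$ to both $A\pm N/h$. Expanding squares gives

$$2|\langle N,Y-A\rangle|\le h\|Y-A\|^2\qquad(Y\in\mathcal C_1). \tag{11}$$

There is also a point $A+PX+d'\in\mathcal C_1$ with $\|d'\|\le2h\|X\|$. In the sparse case, take $d'=0$. In the low-rank case, use singular bases in which $A=\Sigma\oplus0$, and take $d'=0\oplus X_{21}(\Sigma+X_{11})^{-1}X_{12}$.

Write $\pi_1(A+X+\Delta)=A+PX+d$. Comparing these two points and using (11),

$$\|\Delta-d\|^2\le\|\Delta-d'\|^2+h\|PX+d\|^2+h\|PX+d'\|^2.$$

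Taking square roots gives

$$(1-\sqrt h)\|d\|\le2\|\Delta\|+(1+\sqrt h)\|d'\|+2\sqrt h\,\|X\|,$$

which proves (9).

For (10), let $d=\pi_2(Y+bG+\Delta)-Y\in\mathcal C_2+\mathcal C_2$. Optimality gives $\|d\|^2\le2\langle bG+\Delta,d\rangle$, and the definition of $\xi$ finishes the proof. □

*Proof of Theorem 5.* The sequence $a_t$ increases to $(1-\kappa)/(\tau+\kappa-\tau\kappa)\le1/\tau$. Put $b_t=1-\tau a_t\in[0,1]$, and write

$$W_t=A+X_t+\Delta_t,\qquad X_t=B+a_tG=a_tPB+b_tB.$$

Since $|PB|_A\le2\epsilon$, we have $|X_t|_A\le3\epsilon/\tau\le1/2$. Also $\|X_t\|\le2\|B\|/\tau$.

Let $\approx$ denote equality up to a norm error $O_\tau(\|\Delta_t\|+(\xi+\sqrt\epsilon)\|B\|)$. By (9),

$$\pi_1W_t\approx A+(a_t+b_t)PB,\qquad W_t-\pi_1W_t\approx b_t(1-\tau)B-b_tG.$$

By (10), the second stage returns $b_t(1-\tau)B$ up to the same order of error. Adding the stages,

$$p(W_t)\approx W^\star+(a_t+b_t)G.$$

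Because $a_{t+1}=(1-\kappa)(a_t+b_t)$, we obtain $\|\Delta_{t+1}\|=O_\tau(\|\Delta_t\|+(\xi+\sqrt\epsilon)\|B\|)$. Induction from $\Delta_0=0$ proves the first claim.

Next, $|\langle G,B\rangle|\le\xi\|B\|^2$, and

$$\|G\|^2=\tau(1-\tau)\|B\|^2+(1-2\tau)\langle G,B\rangle,\qquad\|B-PB\|^2=(1-\tau)\|B\|^2-\langle G,B\rangle.$$

Thus $\|W_t-W^\star\|^2/\|B\|^2\to a_t^2\tau(1-\tau)$ as $\xi,\epsilon\to0$.

The point $W_1'$ lies on the segment from $W^\star$ to $\pi_1W^\star$. Since $\kappa<1$, its unique nearest point in $\mathcal C_1$ is $\pi_1W^\star$. Hence $W_t'=W_1'$ for $t\ge1$, and (9) gives $\|W'_t-W^\star\|^2/\|B\|^2\to(1-\kappa)^2(1-\tau)$. Divide and let $t\to\infty$. □

**Proposition C.2 (Random placement).** *Let $m=n\ge3$, and fix $B$.*

*(a) In the low-rank-first order, let the row and column spaces of $A$ be independent and uniform, and set $\tau=1-(1-r/n)^2$. If $\|B\|_{\rm op}\le K\|B\|/\sqrt n$ and $k\le n^2/2$, then*

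$$\mathbb E\,\xi\le CK\sqrt{(k/n^2)\log(n^2/k)}.$$

*(b) In the sparse-first order, let each position lie in the support of $A$ independently with probability $\tau$, and let $k$ be the size of this support. If $\max|B_{ij}|\le K\|B\|/n$, then*

$$\mathbb E\,\xi\le CK\sqrt{r/n}.$$

*Proof.* We first show that, for each fixed $Y$ with $\|Y\|=1$, the variable $\langle G,Y\rangle$ is centered and sub-Gaussian with parameter $CK\|B\|/n$. In (b), this is Hoeffding's inequality.

In (a), $G=(1-\tau)B-Q_1BQ_2$, where $Q_1,Q_2$ are independent uniform projectors of rank $n-r$. Thus $\mathbb EG=0$. As a function of the two underlying rotations, $\langle G,Y\rangle$ is $4\|B\|_{\rm op}$-Lipschitz. An $\ell$-Lipschitz function on $SO(n)^2$, in the Frobenius metric, is sub-Gaussian about its mean with parameter $C\ell/\sqrt n$ (Meckes, 2019, Theorem 5.17). This proves the claim.

For (a), take a $1/2$-net of at most $5^{2k}$ unit vectors on each of the $\binom{n^2}{2k}$ supports, and apply the sub-Gaussian maximal inequality. For (b), use $\xi\|B\|\le\sqrt{2r}\,\|G\|_{\rm op}$. Two $1/4$-nets of size at most $9^n$ give $\mathbb E\|G\|_{\rm op}\le CK\|B\|/\sqrt n$. □

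## D THE SURVIVAL THRESHOLD

*Proof of Theorem 6.* (i) Suppose $N\ne0$ satisfies $L^\top N=0$ and $NL^\top=0$. Any $r$ rows of $L$ are independent, so each nonzero column of $N$ has at least $r+1$ nonzero entries. The same holds for each nonzero row. Hence $N$ has at least $(r+1)^2$ nonzero entries. This is the minimum-distance argument for product codes (Elias, 1954).

If no neighborhood and $\vartheta$ existed, there would be $W_j\to L$ whose normalized residuals $N_j=R_r(W_j)/\|R_r(W_j)\|$ satisfy $\|H_kN_j\|\to1$. We have $[W_j]_r\to L$, together with $[W_j]_r^\top N_j=0$ and $N_j[W_j]_r^\top=0$. A limit point of $N_j$ would then be a nonzero $k$-sparse matrix of the kind above, contradicting $k<(r+1)^2$.

In the resulting neighborhood, idle rounds satisfy $e_{t+1}\le\vartheta e_t$ and $\|W_{t+1}-W_t\|\le e_t$. The total movement is at most $\|W_0-L\|/(1-\vartheta)$. An orbit starting close enough therefore stays in the neighborhood and converges geometrically. Its limit has zero residual and is close to $L$, so it has rank $r$.

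(ii) Choose nonzero vectors $x,y$, each supported on at most $r+1$ coordinates, with $L^\top x=0$ and $Ly=0$. For small $s>0$, the matrix $L+sxy^\top$ has rank $r+1$ and truncated SVD $L$. Its residual has at most $(r+1)^2\le k$ nonzero entries, so it is a fixed point. □
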